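\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CalH}{\mathcal{H}}
\newcommand{\CalN}{\mathcal{N}}
\newcommand{\deq}{\triangleq}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\rms}[1]{\|#1\|_{\EE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{\huge Three-Party Purity Distillation with Bounded Classical Communication: A Short Proof and a Correction}
\author{Claude}
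\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice, Bob and Charlie share many copies of a finite-dimensional state $\rho^{ABC}$. They distill local pure states using local unitaries, borrowed pure ancillas, and rate-limited dephasing links from Alice and Bob to Charlie. Atif and Pradhan stated a single-letter inner bound for this task, in which a term $\Delta$ is subtracted from the purity rate. We give a short, self-contained proof of their bound whenever $\Delta\geq 0$, in both its unstructured and its algebraic case. The term can be negative only in the algebraic case. There we show that the stated bound is false in general, and prove it with $\Delta$ replaced by zero. Each sender's operation comes from one polar decomposition and is analyzed by one variance computation. The proof needs no operator Chernoff bound, no measurement compression or covering theorem, no decoder and no algebraic code.
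\end{abstract}

\section{Introduction}
Pure states are a thermodynamic resource: preparing them costs work, and work can be drawn from them. Purity distillation asks how many pure qubits can be recovered from a noisy state in a closed system. For a single party holding many copies of $\rho^A$, the answer is $\log\dim\CalH_A-S(\rho^A)$ qubits per copy \cite{HHO}. When the state is shared, some of its purity resides in the correlations, and recovering that part requires communication \cite{OHHH}.

Devetak \cite{Devetak} characterized the purity that two parties can distill with one-way classical communication and borrowed ancillas. Krovi and Devetak \cite{KD} treated a link of bounded rate by means of Winter's measurement compression theorem \cite{Winter}. One-shot versions of the two-party problem were developed in \cite{CNB,BCJNS}. Atif and Pradhan \cite{AP} introduced the problem with two senders and one receiver, and stated an inner bound \cite[Theorem 1]{AP} with two cases. Their argument for the first case combines an operator Chernoff bound, corrections supplied by Uhlmann's theorem, random binning with joint typicality decoding, and a chain of intermediate states. For the second case they refer to the algebraic codes of \cite{APalg}.

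More recently, Bernard and Padakandla \cite{BPisit,BP} obtained a one-shot three-party protocol. They first prove a distributed instrument compression theorem, using likelihood instruments, proxy states, a technique for commuting compatible operators, and Sen's fully smooth multipartite covering lemma. They then apply one-shot purity concentration. They report that the resulting asymptotic bound can be strictly larger than that of \cite{AP}.

In this work we give a direct and elementary proof. We establish one inequality (Theorem \ref{thm:direct}), from which both cases of the Atif--Pradhan bound follow in a few lines (Theorem \ref{thm:AP}). One correction to their statement is unavoidable. It subtracts from the purity a term $\Delta$, the communication saved by binning. In the algebraic case $\Delta$ can be negative, and the statement then promises purity from a maximally mixed state (Proposition \ref{prop:false}). We prove the bound with $\max\{\Delta,0\}$ in place of $\Delta$, which leaves it unchanged whenever $\Delta\geq0$. Our contribution is the proof and this correction. We claim no priority for the region of Theorem \ref{thm:direct}, and do not compare it with the region of \cite{BP}.

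There are two difficulties to overcome. The first is to compress two measurements on an entangled state while controlling the systems they leave behind. We collect each sender's randomly sampled Kraus operators into a single operator and take its polar part. A variance computation shows that this barely changes the \emph{state vector}. The post-measurement systems therefore need no separate treatment, and the two senders are combined by the triangle inequality.

The second difficulty is to communicate below the rates of the compressed measurements. Here we observe that Charlie never needs to learn the outcomes. He only needs a small subspace that contains most of his state. A sender whose index is too long for the link keeps the excess bits, and Charlie takes the span of the subspaces consistent with what he receives. Each bit kept costs at most one qubit of purity. Since Charlie compresses the received registers together with his own system, he also gains the mutual information between the two outcomes. This gain is enough to dispense with both the decoder and the algebraic codes.

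Several ingredients are borrowed. The plan of measuring coherently and then compressing conditionally is from \cite{Devetak,KD}. Random sampling of measurement operators truncated by typical projectors is from \cite{WM,Winter}. Taking the polar part amounts to the square-root normalization \cite{HW}. Its use for encoding parallels the likelihood encoder \cite{SCP} and the likelihood instruments of \cite{BP}. Averaging over one sender's codebook while analyzing the other also occurs in \cite{AP}.

\section{Preliminaries}
\noindent\textbf{Notation:} Hilbert spaces are finite dimensional, alphabets are finite, and logarithms are to base two. We write $[L]\deq\{1,\dots,L\}$, $c^+\deq\max\{c,0\}$, $d_A\deq\dim\CalH_A$, and
\[
\kappa(\rho^A)\deq\log d_A-S(\rho^A),\qquad \kappa_0\deq\kappa(\rho^A)+\kappa(\rho^B)+\kappa(\rho^C).
\]
A sequence in a subscript denotes a product, as in $\lambda_{u^n}=\prod_j\lambda_{u_j}$ and $\tau_{u^n}=\bigotimes_j\tau_{u_j}$. Identity factors are omitted. An operator $D$ is a \emph{contraction} if $D^\dagger D\leq I$. For a random vector $\phi$ we use the norm $\rms{\phi}\deq(\EE\|\phi\|^2)^{1/2}$.

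Besides the weak law of large numbers and Markov's inequality, we use two textbook facts \cite{Wilde}. Mutual information does not increase under a local channel, and every state $\xi$ satisfies
\begin{equation}\label{eq:fvg}
2(1-F)\leq\big\|\xi-\ketbra{0}\big\|_1\leq2\sqrt{1-F},\qquad\text{where } F=\bra{0}\xi\ket{0}.
\end{equation}

\section{Distributed Purity Distillation}
We adopt the model of \cite{AP}. Alice, Bob and Charlie hold the respective parts of $(\rho^{ABC})^{\otimes n}$. They borrow ancillas $A_C,B_C,C_C$, each in the state $\ket{0}$.

\begin{definition}\label{def:protocol}
A protocol with parameters $(n,\Theta_1,\Theta_2,\kappa_1,\kappa_2,\kappa_3,\iota_1,\iota_2,\iota_3)$ applies, in order,
\begin{enumerate}
\item unitaries $U_A\colon A^nA_C\to A_pX_1A_g$ and $U_B\colon B^nB_C\to B_pX_2B_g$;
\item the channel $\CalN$ that completely dephases $X_1$ and $X_2$ in fixed bases and delivers them to Charlie;
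\item a unitary $U_C\colon X_1X_2C^nC_C\to C_pC_g$.
\end{enumerate}
The messages $X_1,X_2$ have dimensions $\Theta_1,\Theta_2$. The outputs $A_p,B_p,C_p$ have dimensions $\kappa_1,\kappa_2,\kappa_3$, and the ancillas have dimensions $\iota_1,\iota_2,\iota_3$. The final state of $A_pB_pC_p$ is denoted by $\xi$.
\end{definition}

\begin{definition}\label{def:achievable}
A triple $(P,R_1,R_2)$ is \emph{achievable} if, for each $\epsilon>0$ and all large $n$, some protocol satisfies
\[
\big\|\xi-\ketbra{000}\big\|_1\leq\epsilon,\qquad
\frac1n\log\Theta_i\leq R_i+\epsilon\quad(i=1,2),\qquad
\frac1n\sum_{i=1}^3\log\frac{\kappa_i}{\iota_i}\geq P-\epsilon .
\]
\end{definition}

The last condition is printed in \cite{AP} with ``$\leq P+\epsilon$'', which the idle protocol would meet for every $P\geq0$. We use the intended direction.

Let $\ket{\Psi}^{RABC}$ purify $\rho^{ABC}$. Given POVMs $M_A=\{\Lambda^A_u\}$ and $M_B=\{\Lambda^B_v\}$ with outcomes $U$ and $V$, put
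\[
I_1\deq I(U;RBC),\qquad I_2\deq I(V;RAC).
\]
Here $I_1$ is evaluated after applying only $M_A$ to $\Psi$, and $I_2$ after applying only $M_B$. All other information quantities are evaluated after applying both.

\begin{definition}\label{def:region}
A \emph{configuration} consists of POVMs on $A$ and on $B$, maps of their outcomes into a prime field $\FF_p$ with values $U$ and $V$, a number $b\in[0,1]$, and a choice of $W=(U,V)$ or $W=U+V$. We regard $U$ and $V$ as the outcomes of the coarse-grained POVMs. Set
\[
\begin{array}{c|ccc}
 &\alpha_1&\alpha_2&\Delta\\\hline
W=(U,V)&0&0&bI(U;V)\\
W=U+V&\;bI(W;V)\;&\;bI(W;U)\;&\;b\,[2I(U;V)-I(W;U)-I(W;V)]
\end{array}
\]
A pair $(R_1,R_2)$ is \emph{admissible} for the configuration if
\begin{equation}\label{eq:region}
R_i\geq I_i+\alpha_i-bI(U;V)\quad(i=1,2),\qquad R_1+R_2\geq I_1+I_2-\Delta .
\end{equation}
\end{definition}

These are the inequalities of \cite[Definition 4]{AP}, with the symbols $I_b$ and $I_b^+$ written out. In this notation, \cite[Theorem 1]{AP} asserts that every $P\leq\kappa_0+I(C;W)-\Delta$ is achievable at admissible rates.

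\begin{theorem}[The Atif--Pradhan bound, corrected for $\Delta<0$]\label{thm:AP}
Fix a state $\rho^{ABC}$ and a configuration. If $(R_1,R_2)$ is admissible and
\[
P\leq\kappa_0+I(C;W)-\Delta^+,
\]
then $(P,R_1,R_2)$ is achievable.
\end{theorem}

For $W=(U,V)$ we always have $\Delta\geq0$. For $W=U+V$, the identity $I(W;U)=H(W)-H(V|U)$ and its counterpart for $I(W;V)$ give $\Delta=b\,[H(U)+H(V)-2H(W)]$. Theorem \ref{thm:AP} is thus exactly the assertion of \cite{AP}, except when $W=U+V$, $b>0$ and $2H(W)>H(U)+H(V)$. In that range the assertion fails, and no smaller function of $\Delta$ can replace $\Delta^+$.

\begin{proposition}\label{prop:false}
For every $c>0$ there are a state and a configuration with $\Delta=-c$ and $\kappa_0+I(C;W)=0$, such that no $P>0$ is achievable at any communication rates.
\end{proposition}
\begin{proof}
See Appendix \ref{app:false}.
\end{proof}

We derive Theorem \ref{thm:AP} from a statement that involves neither $b$ nor $W$.

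\begin{theorem}\label{thm:direct}
Fix a state $\rho^{ABC}$, POVMs $M_A$ and $M_B$, and rates $R_1,R_2\geq0$. Then $(P,R_1,R_2)$ is achievable if
\begin{equation}\label{eq:direct}
P\leq\kappa_0+I(UV;C)+I(U;V)-t_1-t_2,\qquad\text{where } t_i\deq(I_i-R_i)^+ .
\end{equation}
\end{theorem}

Both theorems are proved in the next section.

\section{Proof of Theorems \ref{thm:AP} and \ref{thm:direct}}
We first show that Theorem \ref{thm:direct} implies Theorem \ref{thm:AP}, for both choices of $W$ at once. Since $\alpha_i\geq0$ and $b\leq1$, admissible rates satisfy $R_i\geq I_i-I(U;V)$, which is nonnegative by data processing. Together with the sum-rate constraint in \eqref{eq:region}, this gives
\begin{align*}
t_1+t_2&=\max\{0,\;I_1-R_1,\;I_2-R_2,\;I_1+I_2-R_1-R_2\}\\
&\leq\max\{I(U;V),\Delta\}\leq I(U;V)+\Delta^+ .
\end{align*}
Also $I(UV;C)\geq I(W;C)$, because $W$ is a function of $(U,V)$. The bound in \eqref{eq:direct} is therefore at least $\kappa_0+I(C;W)-\Delta^+$, as required.

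It remains to prove Theorem \ref{thm:direct}. We construct the three unitaries from random codebooks, and then bound the error and count dimensions. Fix $\epsilon\in(0,1)$, let $\delta\deq\epsilon/17$, and let $\psi\deq\ket{\Psi}^{\otimes n}$. All limits are taken as $n\to\infty$. For $i=1,2$ put
\begin{equation}\label{eq:sizes}
\Theta_i\deq\lceil2^{n(I_i-t_i)}\rceil,\qquad m_i\deq\lceil2^{n(t_i+3\delta)}\rceil,\qquad L_i\deq\Theta_im_i\geq2^{n(I_i+3\delta)} .
\end{equation}
Since $I_i-t_i=\min\{I_i,R_i\}\geq0$, the communication constraints hold for large $n$.

\subsection{Approximation of the Measurements}
We use the usual typical projectors, but allow the operators to have traces other than one. This freedom will produce the term $I(U;V)$ in \eqref{eq:direct}.

\begin{lemma}\label{lem:typical}
Let $\lambda$ be a probability distribution on a finite set, and let operators $\tau_a\geq0$ satisfy $\sum_a\lambda_a\Tr\tau_a=1$. Put $h\deq-\sum_a\lambda_a\Tr\{\tau_a\log\tau_a\}$. Let $\Pi_{a^n}$ be the spectral projector of $\tau_{a^n}$ for the interval $[2^{-n(h+\delta)},2^{-n(h-\delta)}]$. Then
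\[
\Pi_{a^n}\leq2^{n(h+\delta)}\tau_{a^n},\qquad
\Pi_{a^n}\tau_{a^n}\Pi_{a^n}\leq2^{-n(h-\delta)}I,\qquad
\sum_{a^n}\lambda_{a^n}\Tr\{\Pi_{a^n}\tau_{a^n}\}\to1 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:typical}.
\end{proof}

Let $\lambda^A_u$, $\lambda^B_v$ and $\lambda^{AB}_{uv}$ be the distributions of $U$, $V$ and $(U,V)$. Discard the values of $U$ and of $V$ that have probability zero. Define
\[
N^A_u\deq\sqrt{\Lambda^A_u/\lambda^A_u},\qquad \tau^A_u\deq N^A_u\rho^AN^A_u,\qquad s_1\deq\sum_u\lambda^A_uS(\tau^A_u).
\]
The unit vector $N^A_u\ket{\Psi}$ has marginal $\tau^A_u$ on $A$. Its marginal on $RBC$ is the state of $RBC$ given $U=u$. The two marginals of a pure state have equal entropy, so
\begin{equation}\label{eq:s}
I_1=S(\rho^A)-s_1,\qquad\text{and likewise}\qquad I_2=S(\rho^B)-s_2,
\end{equation}
where $N^B_v$ and $s_2$ are defined in the same way for Bob.

Draw codewords $U^n(l)$, $l\in[L_1]$, and $V^n(k)$, $k\in[L_2]$, all independently, from the product distributions $\lambda^A_{u^n}$ and $\lambda^B_{v^n}$. The senders would like to apply
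\[
T_A\deq\frac1{\sqrt{L_1}}\sum_l\ket{l}\otimes N^A_{U^n(l)},\qquad
T_B\deq\frac1{\sqrt{L_2}}\sum_k\ket{k}\otimes N^B_{V^n(k)} .
\]
These operators need not be contractions, but they satisfy
\begin{equation}\label{eq:T}
\|T_A\psi\|=1,\qquad \EE\,T_A^\dagger T_A=\sum_{u^n}\lambda^A_{u^n}(N^A_{u^n})^2=\sum_{u^n}\Lambda^A_{u^n}\leq I,
\end{equation}
and similarly for $T_B$. The main lemma replaces them by contractions whose blocks have small rank.

\begin{lemma}\label{lem:polar}
There is a contraction $Z_A=\sum_l\ket{l}\otimes Z^A_l$, depending only on Alice's codebook, such that
\[
\rank Z^A_l\leq r_1\deq\lceil2^{n(s_1+\delta)}\rceil\quad\text{for all }l,\qquad\text{and}\qquad\rms{(Z_A-T_A)\psi}\to0 .
\]
The same holds for Bob, with $Z_B=\sum_k\ket{k}\otimes Z^B_k$ and $r_2\deq\lceil2^{n(s_2+\delta)}\rceil$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:polar}.
\end{proof}

\subsection{Action of Alice and Bob}
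All three unitaries are obtained from the following form of the standard unitary dilation of a contraction.

\begin{lemma}\label{lem:dilation}
For every contraction $D\colon\CC^d\to\CC^g$ there is a unitary $\tilde D\colon\CC^d\otimes\CC^{\iota}\to\CC^{\kappa}\otimes\CC^g$, with $\kappa/\iota=d/g$, such that $(\bra{0}\otimes I)\,\tilde D\,(I\otimes\ket{0})=D$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:dilation}.
\end{proof}

For each $l$, choose a linear map $J_l\colon\CalH_A^{\otimes n}\to\CC^{r_1}$ that is isometric on the range of $Z^A_l$. Then
\[
D_A\deq\sum_l\ket{l}\otimes J_lZ^A_l
\]
is a contraction into $\CC^{L_1}\otimes\CC^{r_1}$. Write $l=(x,l')\in[\Theta_1]\times[m_1]$. Let $X_1$ be the register holding $x$, and let $A_g$ consist of the register holding $l'$ and the space $\CC^{r_1}$. Alice's unitary $U_A$ is the dilation of $D_A$ from Lemma \ref{lem:dilation}. Bob writes $k=(y,k')\in[\Theta_2]\times[m_2]$ and obtains $D_B$ and $U_B$ in the same way. Thus
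\begin{equation}\label{eq:yieldAB}
\frac{\kappa_1}{\iota_1}=\frac{d_A^n}{\Theta_1m_1r_1},\qquad\frac{\kappa_2}{\iota_2}=\frac{d_B^n}{\Theta_2m_2r_2}.
\end{equation}

\subsection{Transmission over the Dephasing Channel}
The senders transmit $x$ and $y$, and keep $l'$ and $k'$. No later operation touches $A_pB_p$, so to compute $\bra{000}\xi\ket{000}$ we may project these registers on $\ket{00}$ now. This leaves the vector $(D_A\otimes D_B)\psi$. Dephasing $X_1X_2$ and tracing out $R^nA_gB_g$ removes all cross terms in $l$ and $k$. The resulting subnormalized state of $X_1X_2C^n$ is
\begin{equation}\label{eq:received}
\sum_{l=(x,l')}\;\sum_{k=(y,k')}\ketbra{x,y}\otimes\Tr_{R^nA^nB^n}\big\{(Z^A_l\otimes Z^B_k)\ketbra{\psi}(Z^A_l\otimes Z^B_k)^\dagger\big\}.
\end{equation}

\subsection{Action of Charlie}
Let $\sigma^C_{uv}$ be the state of $C$ given $(U,V)=(u,v)$, chosen arbitrarily if $\lambda^{AB}_{uv}=0$. Define
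\[
\omega_{uv}\deq\Tr_{RAB}\big\{(N^A_u\otimes N^B_v)\ketbra{\Psi}(N^A_u\otimes N^B_v)\big\}=\frac{\lambda^{AB}_{uv}}{\lambda^A_u\lambda^B_v}\,\sigma^C_{uv}.
\]
Lemma \ref{lem:typical} applies to these operators with the \emph{product} distribution $\lambda^A_u\lambda^B_v$. It gives projectors $\Pi^C_{u^nv^n}$, with $h$ equal to
\begin{equation}\label{eq:h}
h_C\deq\sum_{u,v}\lambda^{AB}_{uv}\Big(S(\sigma^C_{uv})-\log\frac{\lambda^{AB}_{uv}}{\lambda^A_u\lambda^B_v}\Big)=S(\rho^C)-I(UV;C)-I(U;V).
\end{equation}
Let $\Gamma_{xy}$ project onto the span of the ranges of $\Pi^C_{U^n(x,l')V^n(y,k')}$ over all $l'$ and $k'$, and put
\[
\Gamma\deq\sum_{x,y}\ketbra{x,y}\otimes\Gamma_{xy}.
\]
The dimension of a span is at most the sum of the dimensions. Each pair $(U^n(l),V^n(k))$ has distribution $\lambda^A_{u^n}\lambda^B_{v^n}$, so the first inequality of Lemma \ref{lem:typical} gives
\begin{equation}\label{eq:rank}
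\EE\Tr\Gamma\leq L_1L_2\sum_{u^n,v^n}\lambda^A_{u^n}\lambda^B_{v^n}\Tr\Pi^C_{u^nv^n}\leq L_1L_2\,2^{n(h_C+\delta)}.
\end{equation}
Let $g\deq\max\{1,\Tr\Gamma\}$, and choose $D_C\colon X_1X_2C^n\to\CC^g$ with $D_C^\dagger D_C=\Gamma$. Charlie's unitary $U_C$ is the dilation of $D_C$, so
\begin{equation}\label{eq:yieldC}
\frac{\kappa_3}{\iota_3}=\frac{\Theta_1\Theta_2\,d_C^n}{g}.
\end{equation}

\subsection{Analysis of Trace Distance and Rate}
The probability that all three outputs are found in $\ket{0}$ is the trace of $D_C^\dagger D_C=\Gamma$ against \eqref{eq:received}. Hence
\[
F\deq\bra{000}\xi\ket{000}=\big\|\Gamma(Z_A\otimes Z_B)\psi\big\|^2 .
\]

\textbf{Step 1: The operators $T_A$ and $T_B$ succeed.} For $l=(x,l')$ and $k=(y,k')$ we have $\Gamma_{xy}\geq\Pi^C_{U^n(l)V^n(k)}$. Lemma \ref{lem:typical} therefore gives
\begin{align*}
\rms{\Gamma(T_A\otimes T_B)\psi}^2&=\frac1{L_1L_2}\sum_{l,k}\EE\Tr\big\{\Gamma_{xy}\,\omega_{U^n(l)V^n(k)}\big\}\\
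&\geq\sum_{u^n,v^n}\lambda^A_{u^n}\lambda^B_{v^n}\Tr\big\{\Pi^C_{u^nv^n}\omega_{u^nv^n}\big\}\to1 .
\end{align*}

\textbf{Step 2: Passing to $Z_A$ and $Z_B$.} Write
\[
Z_A\otimes Z_B-T_A\otimes T_B=Z_A\otimes(Z_B-T_B)+(Z_A-T_A)\otimes T_B .
\]
In the first term, $Z_A$ is a contraction. In the second, $T_B$ is independent of $Z_A-T_A$, and $\EE\,T_B^\dagger T_B\leq I$ by \eqref{eq:T}. By Lemma \ref{lem:polar},
\[
\rms{(Z_A\otimes Z_B-T_A\otimes T_B)\psi}\leq\rms{(Z_B-T_B)\psi}+\rms{(Z_A-T_A)\psi}\to0 .
\]
Since $\Gamma$ is a projector and $F\leq1$, Step 1 and the triangle inequality yield $\EE F\to1$.

\textbf{Step 3: Fixing the codebooks.} Apply Markov's inequality to $1-F$ and, using \eqref{eq:rank}, to $\Tr\Gamma$. With probability tending to one,
\[
F\geq1-\epsilon^2/4\qquad\text{and}\qquad\Tr\Gamma\leq L_1L_2\,2^{n(h_C+2\delta)} .
\]
For each large $n$, fix codebooks with both properties. Then $\|\xi-\ketbra{000}\|_1\leq\epsilon$ by \eqref{eq:fvg}. Moreover $F>0$ forces $\Gamma\neq0$, so $g=\Tr\Gamma$.

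By \eqref{eq:sizes}, $\frac1n\log(m_ir_iL_i)\to I_i+s_i+t_i+7\delta$. Multiplying the ratios in \eqref{eq:yieldAB} and \eqref{eq:yieldC}, and then using \eqref{eq:s} and \eqref{eq:h}, we obtain
\begin{align*}
\frac1n\sum_{i=1}^3\log\frac{\kappa_i}{\iota_i}
&\geq\log(d_Ad_Bd_C)-\sum_{i=1}^2\frac1n\log(m_ir_iL_i)-h_C-2\delta\\
&\to\kappa_0+I(UV;C)+I(U;V)-t_1-t_2-16\delta .
\end{align*}
As $16\delta<\epsilon$, the left side is at least $P-\epsilon$ for all large $n$. This proves Theorem \ref{thm:direct}, and with it Theorem \ref{thm:AP}.\hfill$\square$

\appendices
\section{Proof of Lemmas}
\subsection{Proof of Lemma \ref{lem:typical}}\label{app:typical}
The two operator inequalities hold eigenvalue by eigenvalue. Let $e_{a,j}$ be the nonzero eigenvalues of $\tau_a$, listed with multiplicity. The numbers $\lambda_ae_{a,j}$ form a probability distribution on pairs $(a,j)$, under which $-\log e_{a,j}$ has mean $h$. The sum in the lemma is the probability that the average of $n$ independent copies of this variable lies in $[h-\delta,h+\delta]$. It tends to one by the weak law of large numbers.\hfill$\square$

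\subsection{Proof of Lemma \ref{lem:polar}}\label{app:polar}
We treat Alice, drop the label $A$, and write $L=L_1$. Lemma \ref{lem:typical} gives projectors $\Pi_{u^n}$ for the ensemble $\{\lambda_u,\tau_u\}$, with $h=s_1$. Applied to the single state $\rho=\rho^A$, it gives a projector $\Pi$, with $h=S(\rho)$. Define
\[
K_{u^n}\deq\Pi_{u^n}N_{u^n}\Pi,\qquad K\deq\frac1{\sqrt L}\sum_l\ket{l}\otimes K_{U^n(l)},\qquad Y\deq K^\dagger K,\qquad Z\deq KY^{-1/2},
\]
where the inverse is taken on the support of $Y$. Then $K=Z\sqrt Y$ is the polar decomposition, and $Z$ is a contraction. The range of its block $Z_l$ lies in that of $\Pi_{U^n(l)}$, whose dimension is at most $2^{n(s_1+\delta)}$ because $\Tr\tau_{u^n}=1$. This proves the rank bound.

We next compare $K$ with $T$. The two terms in
\[
N_{u^n}-K_{u^n}=(I-\Pi_{u^n})N_{u^n}+\Pi_{u^n}N_{u^n}(I-\Pi)
\]
have orthogonal ranges. By \eqref{eq:T} and Lemma \ref{lem:typical},
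\begin{equation}\label{eq:TK}
\rms{(T-K)\psi}^2\leq\sum_{u^n}\lambda_{u^n}\Tr\{(I-\Pi_{u^n})\tau_{u^n}\}+\Tr\{(I-\Pi)\rho^{\otimes n}\}\to0 .
\end{equation}
Since $\|T\psi\|=1$, it follows that $\rms{K\psi}\to1$.

Finally we compare $Z$ with $K$. Lemma \ref{lem:typical} and \eqref{eq:s} give
\[
K_{u^n}K_{u^n}^\dagger=\Pi_{u^n}N_{u^n}\Pi N_{u^n}\Pi_{u^n}\leq2^{n(S(\rho)+\delta)}\,\Pi_{u^n}\tau_{u^n}\Pi_{u^n}\leq2^{n(I_1+2\delta)}I .
\]
Thus $Y$ is the average of $L$ independent, identically distributed operators $Y_l=K_{U^n(l)}^\dagger K_{U^n(l)}$, and by \eqref{eq:sizes} each satisfies $Y_l^2\leq2^{-n\delta}L\,Y_l$. Their mean $\bar Y$ satisfies $0\leq\bar Y\leq I$ by \eqref{eq:T}. Independence gives
\[
\EE\big[(I-Y)^2\big]=(I-\bar Y)^2+\frac1L\big(\EE[Y_1^2]-\bar Y^2\big)\leq I-\bar Y+2^{-n\delta}I .
\]
Now $Z-K=Z(I-\sqrt Y)$, and $|1-\sqrt c|\leq|1-c|$ for all $c\geq0$. As $\bra{\psi}\bar Y\ket{\psi}=\rms{K\psi}^2$, we conclude that
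\[
\rms{(Z-K)\psi}^2\leq\rms{(I-Y)\psi}^2\leq1-\rms{K\psi}^2+2^{-n\delta}\to0 .
\]
Together with \eqref{eq:TK}, this proves the lemma.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:dilation}}\label{app:dilation}
Take $\kappa=2d$ and $\iota=2g$. The orthogonal complement of $\ket{0}\otimes\CC^g$ in $\CC^\kappa\otimes\CC^g$ has dimension $(2d-1)g\geq d$, so there is an isometry $E$ from $\CC^d$ into it. The map
\[
\phi\otimes\ket{0}\longmapsto\ket{0}\otimes D\phi+E\sqrt{I-D^\dagger D}\,\phi
\]
preserves norms. Both ambient spaces have dimension $2dg$, so it extends to a unitary $\tilde D$, which has the required property.\hfill$\square$

\section{Proof of Proposition \ref{prop:false}}\label{app:false}
Choose an integer $d\geq2$ with $2\log d\geq c$, and a prime $p\geq d^2$. Let $\rho^{ABC}$ be maximally mixed, with $d_A=d_B=d_C=d$. Alice and Bob measure in the standard basis and obtain $s,t\in\{0,\dots,d-1\}$. Put $U=s$, $V=d\cdot t$ and $W=U+V$ in $\FF_p$, and let $b=c/(2\log d)$.

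Then $U$ and $V$ are independent, and $W$ determines both. Hence $I(W;U)=I(W;V)=\log d$ and $\Delta=-c$, while $\kappa_0=I(C;W)=0$. The rates $R_1=R_2=(1+b)\log d$ are admissible, so the uncorrected bound would make $P=c$ achievable.

Consider any protocol. Its initial state, including the ancillas, is at most $d^{-3n}I$. Unitary conjugations and dephasing are positive maps that fix $I$, so the final state of all the registers obeys the same bound. The total dimension is $d^{3n}\iota_1\iota_2\iota_3$, so the projector $\ketbra{000}^{A_pB_pC_p}\otimes I$ has rank $d^{3n}\prod_i(\iota_i/\kappa_i)$. It follows that
\[
\bra{000}\xi\ket{000}\leq\prod_{i=1}^3\frac{\iota_i}{\kappa_i}.
\]
If $\|\xi-\ketbra{000}\|_1\leq1$, the left side is at least $1/2$ by \eqref{eq:fvg}. Then $\sum_i\log(\kappa_i/\iota_i)\leq1$, whatever the values of $n$, $\Theta_1$ and $\Theta_2$. No positive rate $P$ is therefore achievable.\hfill$\square$

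\end{document}
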